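# A short proof of a computable error bound for the quadratic discriminant function

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For two $p$-variate normal populations with a common covariance matrix, Fujikoshi (2020) bounded the error of a normal approximation to the expected probability of misclassification (EPMC) of the quadratic discriminant function $Q$, when the sample sizes satisfy $N_1+N_2-p-2>7$. We give a short, self-contained proof under the same assumptions and with the same constants. The analytic step comes from two tangent lines of a concave function, and it also reduces one term of the bound. The required moments come from one least squares regression. The case of a known covariance matrix follows from the same formulas.

2020 *Mathematics Subject Classification.* Primary 62H30; Secondary 62E17.

*Key words and phrases.* Concavity, Error bounds, Expected probability of misclassification, Location and scale mixture, Quadratic discriminant function.

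## 1. Introduction

An observation is to be assigned to one of two normal populations whose means and common covariance matrix are estimated from samples. When the assignment is made by the sign of the quadratic discriminant function $Q$, the EPMC is commonly approximated by a value of the standard normal distribution function. Approximations for large dimension and large samples were obtained by Fujikoshi and Seo [5] and refined by Yamada et al. [14]. The main result of Fujikoshi [4, Theorem 3] is an explicit bound for the error of such an approximation, valid whenever $N_1+N_2-p-2>7$.

The proof in [4] writes a family of discriminant functions as location and scale mixtures, and then quotes two results. The first is the error bound for mixtures of Fujikoshi [2]; see also [6] and [7]. It belongs to a line of work on scale mixtures that includes Heyde and Leslie [9], Hall [8], and Shimizu and Fujikoshi [12]. The second represents two inverse Wishart forms by six independent variables ([3], [13]). Mixtures have also been treated by Stein's method in Bartoszek and Erhardsson [1]. Their bound contains the standard deviation of the conditional variance where that of [2] contains its square, so it does not yield the result of [4].

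This paper proves the theorem of [4] without either quoted result. There are two simplifications.

First, the difficulty in the mixture bound is that the second derivative of $\Phi(x/\sqrt v)$ in $v$ is not bounded uniformly in $x$ as $v\to0$. We avoid estimating it. Two tangent lines give the required inequality for all $v>0$ at once, with no division of the range of $v$ and no constant to be found numerically.

Second, the distribution of the inverse Wishart bilinear form is not needed. Conditioning reduces all four moments in the bound to the first entry and the length of one column of an inverse Wishart matrix. We take for granted only the normal theory of sample means, sample covariances and least squares, and the moments of chi-square and beta variables.

The factorization of $Q$ is that of [4] and [14], and the plan of expanding a mixture in its location and scale is due to [2]. The regression argument is classical (see Muirhead [10, Section 3.2]), and the beta law it produces is the real analogue of one in Reed et al. [11]. Our contribution is Lemma 1 with its proof, together with the shorter route to the moments. We have not seen that lemma elsewhere, although the full texts of [2], [6], [7] and [12] were not available to us for comparison.

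Section 2 fixes the notation and proves the bound for mixtures. Section 3 expresses the EPMC as a mixture. Section 4 computes the moments and obtains the error bounds, first for an unknown and then for a known covariance matrix.

## 2. Preliminaries

**2.1. The quadratic discriminant function.** Let $\Pi_i$ be $N_p(\boldsymbol\mu_i,\boldsymbol\Sigma)$, $i=1,2$, with $\boldsymbol\mu_1\ne\boldsymbol\mu_2$ and $\boldsymbol\Sigma$ positive definite. Independent samples of sizes $N_1$ and $N_2$ give the means $\bar{\mathbf x}_1,\bar{\mathbf x}_2$ and the pooled covariance matrix $\mathbf S$. Put $n=N_1+N_2-2$ and $m=n-p$, so that $n\mathbf S\sim W_p(n,\boldsymbol\Sigma)$. For $m>0$ and an observation $\mathbf x$ independent of the samples, define

$$
Q=\frac12\left\{\frac{(\mathbf x-\bar{\mathbf x}_2)'\mathbf S^{-1}(\mathbf x-\bar{\mathbf x}_2)}{1+N_2^{-1}}-\frac{(\mathbf x-\bar{\mathbf x}_1)'\mathbf S^{-1}(\mathbf x-\bar{\mathbf x}_1)}{1+N_1^{-1}}\right\}. \tag{1}
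$$

We study $e_Q(2|1)=\Pr(Q<0\mid \mathbf x\in\Pi_1)$. Exchanging the labels of the populations gives the other EPMC. With $\|\cdot\|$ the Euclidean norm, the constants of [4] are

$$
\begin{gathered}
a=\frac{1+N_2^{-1}}{1+N_1^{-1}},\qquad b_1=\{2(1+N_2^{-1}-\sqrt a)\}^{1/2},\qquad b_2=\{2(1+N_2^{-1}+\sqrt a)\}^{1/2},\\
c_1=-b_1/b_2,\qquad \boldsymbol\delta=\boldsymbol\Sigma^{-1/2}(\boldsymbol\mu_1-\boldsymbol\mu_2),\qquad \boldsymbol\gamma=\boldsymbol\delta/b_1,\qquad \tau=\|\boldsymbol\gamma\|.
\end{gathered}
$$

**2.2. An error bound for location and scale mixtures.** Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $\psi(x)=x\phi(x)$ and

$$
R(x,v)=\Phi(x/\sqrt v)-\Phi(x)-\tfrac12(1-v)\psi(x).
$$

**LEMMA 1.** *For every real $x$ and every $v>0$,*

$$
|R(x,v)|\le\tfrac12(1-v)(1-\sqrt v)\le\tfrac12(1-v)^2. \tag{2}
$$

PROOF. Since $R$ is odd in $x$, we may take $x>0$. Put $z=x/\sqrt v$ and $D=\Phi(z)-\Phi(x)$. The function $s\mapsto\Phi(x\sqrt s)$ is concave on $s>0$, because its derivative $x\phi(x\sqrt s)/(2\sqrt s)$ decreases. Its tangent lines at $s=1$ and $s=1/v$ give

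$$
vD\le\tfrac12(1-v)\psi(x),\qquad D\ge\tfrac12(1-v)\psi(z).
$$

As $R=D-\frac12(1-v)\psi(x)$, these two inequalities say that

$$
\pm R\le(1-v)\{h_\pm(z)-h_\pm(x)\},\qquad h_+=\Phi-\tfrac12,\quad h_-=\tfrac12(1-\psi). \tag{3}
$$

On $t>0$ we have $h_\pm(t)\le\frac12$, and $h_\pm(t)/t$ decreases. Indeed, $h_+(t)/t$ is the average of $\phi$ over $[0,t]$, while $h_-(t)/t$ has derivative $\{t^3\phi(t)-1\}/(2t^2)$, and $t^3\phi(t)\le\{27/(2\pi e^3)\}^{1/2}<1$.

Since $z-x$ has the sign of $1-v$, so does $h_\pm(x)-\sqrt v\,h_\pm(z)=x\{h_\pm(x)/x-h_\pm(z)/z\}$. Hence (3) gives

$$
\pm R\le(1-v)(1-\sqrt v)\,h_\pm(z).
$$

Finally, $(1-v)(1-\sqrt v)=(1-v)^2/(1+\sqrt v)$ lies between $0$ and $(1-v)^2$, which proves (2). $\square$

The first assertion of the next theorem is the bound of [2], in the form of [4, Corollary 1].

**THEOREM 1.** *Let $U$ and $V>0$ be random variables with finite second moments, and put $u_0=E(U)$, $v_0=E(V)$. Then*

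$$
|E\,\Phi(V^{-1/2}U)-\Phi(v_0^{-1/2}u_0)|\le B_0,
$$

*where*

$$
B_0=\frac{\operatorname{Var}(U)}{2\sqrt{2\pi e}\;v_0}+\frac{\operatorname{Var}(V)}{2v_0^2}+\frac{\{\operatorname{Var}(U)\operatorname{Var}(V)\}^{1/2}}{2\sqrt{2\pi}\;v_0^{3/2}}. \tag{4}
$$

*The middle term of (4) may be lowered to $\operatorname{Cov}(V,V^{1/2})/(2v_0^{3/2})$.*

PROOF. Replacing $(U,V)$ by $(U/\sqrt{v_0},V/v_0)$, we may assume $v_0=1$. Since $U-u_0$ and $1-V$ have mean zero,

$$
\begin{aligned}
E\,\Phi(V^{-1/2}U)-\Phi(u_0)={}&E\{\Phi(U)-\Phi(u_0)-\phi(u_0)(U-u_0)\}+E\,R(U,V)\\
&+\tfrac12E[(1-V)\{\psi(U)-\psi(u_0)\}].
\end{aligned}
$$

The three terms on the right are bounded in absolute value by the three terms of (4), in order. For the first, use Taylor's formula and $|\Phi''|=|\psi|\le(2\pi e)^{-1/2}$. For the second, use Lemma 1. For the third, use $|\psi'(t)|=|1-t^2|\phi(t)\le(2\pi)^{-1/2}$ and the Cauchy–Schwarz inequality. The last assertion follows from (2), because $E\{(1-V)(1-V^{1/2})\}=\operatorname{Cov}(V,V^{1/2})$. $\square$

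## 3. Location and scale mixture for $Q$

Put $\mathbf B=\boldsymbol\Sigma^{-1/2}\mathbf S\boldsymbol\Sigma^{-1/2}$, so that $n\mathbf B\sim W_p(n,\mathbf I_p)$, and let

$$
\begin{aligned}
\mathbf d_1&=\sqrt a\,\boldsymbol\Sigma^{-1/2}(\mathbf x-\bar{\mathbf x}_1),&\qquad \mathbf d_2&=\boldsymbol\Sigma^{-1/2}(\mathbf x-\bar{\mathbf x}_2),\\
\mathbf t_1&=(\mathbf d_2-\mathbf d_1)/b_1,&\qquad \mathbf t_2&=(\mathbf d_2+\mathbf d_1)/b_2 .
\end{aligned}
$$

The following representation is that of [4] and [14].

**THEOREM 2.** *Suppose that $m>0$ and $\mathbf x\in\Pi_1$. Then $\mathbf t_1\sim N_p(\boldsymbol\gamma,\mathbf I_p)$ is independent of $\mathbf B$, and*

$$
e_Q(2|1)=E\,\Phi(V^{-1/2}U),\qquad U=c_1\boldsymbol\gamma'\mathbf B^{-1}\mathbf t_1,\quad V=\|\mathbf B^{-1}\mathbf t_1\|^2. \tag{5}
$$

PROOF. The vectors $\mathbf d_1,\mathbf d_2$ are jointly normal and independent of $\mathbf B$. They have means $\mathbf 0$ and $\boldsymbol\delta$, common covariance matrix $(1+N_2^{-1})\mathbf I_p$, and cross-covariance $\sqrt a\,\mathbf I_p$. Their sum and difference are therefore independent, and $\mathbf t_i\sim N_p(\boldsymbol\delta/b_i,\mathbf I_p)$. By (1),

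$$
2(1+N_2^{-1})Q=\mathbf d_2'\mathbf B^{-1}\mathbf d_2-\mathbf d_1'\mathbf B^{-1}\mathbf d_1=b_1b_2\,\mathbf t_1'\mathbf B^{-1}\mathbf t_2 .
$$

Given $(\mathbf t_1,\mathbf B)$, the variable $\mathbf t_1'\mathbf B^{-1}\mathbf t_2$ is $N(-U,V)$, and $V>0$ almost surely. This gives (5). $\square$

## 4. Error bounds for the EPMC of $Q$

It remains to find the means and variances of $U$ and $V$. With $\mathbf e_1=(1,0,\dots,0)'$, put

$$
K=\mathbf e_1'\mathbf B^{-1}\mathbf e_1,\qquad L=\|\mathbf B^{-1}\mathbf e_1\|^2 .
$$

The law of $\mathbf B$ is invariant under orthogonal conjugation. Hence, for each fixed vector $\mathbf t$,

$$
\mathbf t'\mathbf B^{-1}\mathbf t\overset{d}{=}\|\mathbf t\|^2K,\qquad \|\mathbf B^{-1}\mathbf t\|^2\overset{d}{=}\|\mathbf t\|^2L. \tag{6}
$$

**LEMMA 2.** *If $m>7$, then*

$$
\begin{gathered}
E(K^j)=\frac{n^j}{(m-1)(m-3)\cdots(m-2j+1)},\qquad j=1,\dots,4,\\
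E(L)=\frac{n-1}{m}E(K^2),\qquad E(L^2)=\frac{(n-1)(n-3)}{m(m-2)}E(K^4).
\end{gathered}
$$

PROOF. Write $n\mathbf B=\mathbf G'\mathbf G$, where the $n\times p$ matrix $\mathbf G=(\mathbf g,\mathbf H)$ has independent $N(0,1)$ entries. Regress its first column on the others: $\mathbf g=\mathbf H\boldsymbol\beta+\mathbf r$ with $\mathbf H'\mathbf r=\mathbf 0$. Then $\mathbf G'\mathbf G\,(1,-\boldsymbol\beta')'=\mathbf G'\mathbf r=\|\mathbf r\|^2\mathbf e_1$, and so

$$
K=n/\|\mathbf r\|^2,\qquad L=K^2(1+\|\boldsymbol\beta\|^2).
$$

Given $\mathbf H$, the variables $\|\mathbf r\|^2\sim\chi^2_{m+1}$ and $\boldsymbol\beta\sim N_{p-1}(\mathbf 0,(\mathbf H'\mathbf H)^{-1})$ are independent. Thus $K\sim n/\chi^2_{m+1}$ is independent of $\boldsymbol\beta$, and the formula for $E(K^j)$ follows. If $p=1$, then $L=K^2$ and $m=n-1$, and the proof is complete.

If $p>1$, then $\|\boldsymbol\beta\|^2\overset d=\mathbf z'(\mathbf H'\mathbf H)^{-1}\mathbf z$, with $\mathbf z\sim N_{p-1}(\mathbf 0,\mathbf I_{p-1})$ independent of $\mathbf H$. By (6) and the law of $K$, both applied in dimension $p-1$, this is distributed as a ratio $\chi^2_{p-1}/\chi^2_{m+2}$ of independent variables. So $1+\|\boldsymbol\beta\|^2$ is the reciprocal of a beta variable with parameters $(m+2)/2$ and $(p-1)/2$. Its first two moments are $(n-1)/m$ and $(n-1)(n-3)/\{m(m-2)\}$, as required. $\square$

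We now obtain the main theorem of [4], together with a small improvement.

**THEOREM 3.** *In the setting of Section 2.1, suppose that $m=N_1+N_2-p-2>7$. Then*

$$
|e_Q(2|1)-\Phi(v_0^{-1/2}u_0)|\le B_0, \tag{7}
$$

*where $B_0$ is given by (4), and the variables $U,V$ in (5) have the following means and variances:*

$$
\begin{aligned}
u_0&=\frac{nc_1\tau^2}{m-1},\qquad\quad v_0=\frac{n^2(n-1)(p+\tau^2)}{m(m-1)(m-3)},\\
\operatorname{Var}(U)&=\frac{(nc_1)^2\tau^2}{(m-1)(m-3)}\left(\frac{n-1}{m}+\frac{2\tau^2}{m-1}\right),\\
\operatorname{Var}(V)&=\frac{n^4(n-1)}{m(m-1)(m-3)}\Bigg[\frac{2(n-3)(p+2\tau^2)}{(m-2)(m-5)(m-7)}\\
&\qquad+(p+\tau^2)^2\left\{\frac{n-3}{(m-2)(m-5)(m-7)}-\frac{n-1}{m(m-1)(m-3)}\right\}\Bigg].
\end{aligned} \tag{8}
$$

*Inequality (7) remains true when the middle term of $B_0$ is lowered to $\operatorname{Cov}(V,V^{1/2})/(2v_0^{3/2})$.*

PROOF. For $U$ we condition on $\mathbf B$. The conditional mean is $c_1\boldsymbol\gamma'\mathbf B^{-1}\boldsymbol\gamma$ and the conditional variance is $c_1^2\|\mathbf B^{-1}\boldsymbol\gamma\|^2$. Hence, by (6),

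$$
E(U)=c_1\tau^2E(K),\qquad \operatorname{Var}(U)=c_1^2\{\tau^2E(L)+\tau^4\operatorname{Var}(K)\}. \tag{9}
$$

For $V$ we condition on $\mathbf t_1$. By (6), $E(V^j)=E(\|\mathbf t_1\|^{2j})E(L^j)$ for $j=1,2$. The noncentral chi-square variable $\|\mathbf t_1\|^2$ has mean $p+\tau^2$ and variance $2(p+2\tau^2)$, so

$$
E(V)=(p+\tau^2)E(L),\qquad \operatorname{Var}(V)=2(p+2\tau^2)E(L^2)+(p+\tau^2)^2\operatorname{Var}(L). \tag{10}
$$

Lemma 2 gives $\operatorname{Var}(K)=2n^2/\{(m-1)^2(m-3)\}$, and it turns (9) and (10) into (8) term by term. Theorems 1 and 2 now give both inequalities. $\square$

When $\boldsymbol\Sigma$ is known, let $Q_0$ be defined by (1) with $\boldsymbol\Sigma$ in place of $\mathbf S$.

**THEOREM 4.** *For the populations of Section 2.1 and all $p,N_1,N_2\ge1$,*

$$
\begin{aligned}
&\left|\Pr(Q_0<0\mid\mathbf x\in\Pi_1)-\Phi\!\left(\frac{c_1\tau^2}{\sqrt{p+\tau^2}}\right)\right|\\
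&\qquad\le\frac{c_1^2\tau^2}{2\sqrt{2\pi e}\,(p+\tau^2)}+\frac{p+2\tau^2}{(p+\tau^2)^2}+\frac{|c_1|\tau\sqrt{p+2\tau^2}}{2\sqrt{\pi}\,(p+\tau^2)^{3/2}} .
\end{aligned}
$$

PROOF. The proofs of (5), (9) and (10) apply with $\mathbf B=\mathbf I_p$ and $K=L=1$, and need no condition on $m$. They give $u_0=c_1\tau^2$, $\operatorname{Var}(U)=c_1^2\tau^2$, $v_0=p+\tau^2$ and $\operatorname{Var}(V)=2(p+2\tau^2)$. Now apply Theorem 1. $\square$

This is [4, Theorem 4] with a misprint corrected. Formula (36) of [4] omits the factor $2$ from the variance of $\|\mathbf t_1\|^2$, and we do not assert the bound with that factor omitted. The entry $0.1112$ in Table 4.1 of [4], for $p=5$, $N_1=N_2=10$ and $\|\boldsymbol\delta\|=1.68$, agrees with the bound stated here.
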